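\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\env}{env}

\title{Near-Optimal Hyperfast Methods of Every Order\\ for Sums of Many Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyperfast method of Kamzolov and Gasnikov minimizes a convex function with $L$-Lipschitz third derivative using $\tilde O((LR^4/\e)^{1/5})$ gradients and Hessians. We show that this bound can be attained for all summands of an arbitrarily long sum at once, each with its own constant, and that the same holds at every order of smoothness. Let $f=f_1+\dots+f_m$, where $f_i$ is convex with $L_i$-Lipschitz derivative of order $p_i$. Our randomized method reaches expected accuracy $\e$ with $\tilde O(1+(L_iR^{p_i+1}/\e)^{2/(3p_i+1)})$ expected calls to the oracle of $f_i$. The number $m$ appears only under logarithms, and for odd $p_i\ge3$ an oracle of order $p_i-1$ suffices. For an average of $m$ functions this gives $\tilde O(m+m^{(3p-1)/(3p+1)}\e^{-2/(3p+1)})$ calls in total, for every $p$. We prove matching lower bounds and show that deterministic methods lose a power of $m$. The main tool is a decomposition of a highly smooth convex function, up to a constant factor, into a convex part known from one oracle call and a convex part with a small gradient Lipschitz constant.
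\end{abstract}

\section{Introduction}

Consider a convex function with $L$-Lipschitz $p$-th derivative and a minimizer within distance $R$ of the starting point. Tensor methods of order $p$ find an $\e$-solution in $\tilde O((LR^{p+1}/\e)^{2/(3p+1)})$ oracle calls \cite{gasnikov}, where $\tilde O$ hides logarithmic factors. These factors can be removed \cite{kovalev,carmon22}, and the resulting bound is optimal \cite{arjevani}. Nesterov \cite{nesterov} noticed that for $p=3$ convexity makes the third derivative unnecessary. Building on this, Kamzolov and Gasnikov \cite[Theorem 2]{hyperfast} reached the near-optimal bound $\tilde O((LR^4/\e)^{1/5})$ with gradients and Hessians alone, and called their method hyperfast. Dorn \cite{dorn} recently replaced its logarithmic factors by an additive double logarithm and proved a matching lower bound. This settles the case of a single black box.

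The applications in \cite{hyperfast}, however, are sums $f=f_1+\dots+f_m$. On a sum, the hyperfast method evaluates every summand at every iteration, and the number of iterations is governed by $L_1+\dots+L_m$. For two summands, sliding \cite{lan,combination,hyperfast} lets each summand be evaluated about as often as if it were alone. The construction can be nested for more summands, but every level multiplies the overhead.

For large $m$ the natural tool is randomization. The first-order case is well understood \cite{katyusha,woodworth}, including unequal constants \cite{jin}. For an average of $m$ functions with mean-square Lipschitz Hessians, Tsedenov and Kovalev \cite{tsedenov} need $\tilde O(m+m^{6/7}\e^{-2/7})$ calls. The closest work to ours is that of Zhang, Chen, Li and Zhang \cite{zhang}. They obtain $\tilde O(m+m^{5/7}\e^{-2/7})$ when the summands are convex and share one Hessian Lipschitz constant. Dorn \cite{dorn} also reports a finite-sum bound for $p=3$ from \cite{longtails}. We have not compared its dependence on $m$ with ours, and we make no claim of novelty for the special case of equal constants and $p\le3$.

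We prove that the single-function rate can be attained for all summands simultaneously, whatever their number, constants and orders. If $f_i$ is convex with $L_i$-Lipschitz $p_i$-th derivative, our method calls its oracle
\begin{equation}\label{eq:main}
\tilde O\left(1+\left(\frac{L_iR^{p_i+1}}{\e}\right)^{\frac{2}{3p_i+1}}\right)
\end{equation}
times in expectation (Theorem \ref{th:main}). The other summands, and their number, affect only the logarithms. The method is hyperfast at every odd order $p_i\ge3$, in that it never evaluates the $p_i$-th derivative. Theorems 2 and 3 of \cite{hyperfast} correspond to $p_i=3$ with $m=1$ and $m=2$, except that our guarantees hold in expectation.

To our knowledge, \eqref{eq:main} improves on earlier bounds by a power of $m$ in two ways.
\begin{itemize}
\item For second-order methods and $p_i=3$, the total cost depends on $\sum_iL_i^{1/5}$ instead of $m(\sum_iL_i)^{1/5}$. The ratio is at least $m^{1/5}$ and can be as large as $m$. For $p_i=2$, a power mean likewise replaces the common constant of \cite{zhang}.
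\item For $p\ge4$ we obtain the optimal dependence on $m$, which is new even for equal constants. The argument of \cite{zhang} rests on an inequality for the Taylor residual of the gradient, whose proof does not extend beyond $p=3$. We replace it by a structural property of convex functions (Lemmas \ref{lem:poly} and \ref{lem:split}).
\end{itemize}
Our results concern oracle complexity. Between calls the method makes many small steps, and for $p_i\ge4$ it solves auxiliary problems that need not be convex.

Section 2 states the problem and shows how to predict a gradient from an earlier oracle call. Section 3 presents the method and proves the main theorem. Section 4 contains the lower bounds, Section 5 specializes the results to empirical risk minimization, and Section 6 concludes.

\section{Predicting the Gradient from an Earlier Oracle Call}

We work in $\R^n$ with the Euclidean norm and write $B(x,r)$ for the closed ball. The problem is
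\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x)=\sum_{i=1}^m f_i(x),\qquad
\|D^{p_i}f_i(x)-D^{p_i}f_i(y)\|\le L_i\|x-y\|\quad\text{for all }x,y,
\end{equation}
where every $f_i$ is convex and $f$ has a minimizer $x_*\in B(x_0,R)$. The numbers $p_i\ge1$, $L_i$ and $R$ are known. A call to the oracle of a function with Lipschitz $p$-th derivative returns its derivatives of orders $1,\dots,r$ at one point, where
\[
r=\max\{1,\,2\lfloor p/2\rfloor\}.
\]
For $p=3$ these are the gradient and the Hessian.

In this section $\vp$ is one convex function with $L$-Lipschitz $p$-th derivative. Its tangent plane and Bregman distance are
\[
\ell_w(z)=\vp(w)+\la\nabla\vp(w),z-w\ra,\qquad V(z,w)=\vp(z)-\ell_w(z).
\]
We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on the order $p$ of the function in question. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

Suppose that the oracle was called at $w$. We want to predict the gradient at $z$ with a squared error proportional to $V(z,w)$. For $p\le3$ the linear prediction does this. The next lemma is classical for $p=1$ and is \cite[Lemma 5.1]{zhang} for $p=2$.

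\begin{lemma}\label{lem:low}
Let $G=\nabla\vp(w)$ if $p=1$, and $G=\nabla\vp(w)+\nabla^2\vp(w)(z-w)$ if $p\in\{2,3\}$. Then
\[
\|\nabla\vp(z)-G\|^2\le4L\|z-w\|^{p-1}V(z,w).
\]
\end{lemma}
\begin{proof}
A nonnegative function $\psi$ with $M$-Lipschitz gradient satisfies $\|\nabla\psi\|^2\le2M\psi$. For $p=1$ apply this to $V(\cdot,w)$ at $z$. Otherwise put $u=z-w$ and $\psi(h)=V(z+h,w+h)$, so that
\[
\nabla\psi(h)=\big[\nabla\vp(z+h)-\nabla\vp(w+h)\big]-\nabla^2\vp(w+h)u .
\]
For $p=2$ both terms are $L\|u\|$-Lipschitz in $h$. For $p=3$ the matrix
\[
\nabla^2\psi(h)=\nabla^2\vp(z+h)-\nabla^2\vp(w+h)-D^3\vp(w+h)[u]
\]
has norm at most $L\|u\|^2/2$. It remains to take $h=0$.
\end{proof}

For $p\ge4$ the Hessian of $\psi$ involves $D^4\vp$, which $L$ does not bound, so we need another argument. In the next two lemmas we assume
\begin{equation}\label{eq:normal}
p\ge2,\qquad L\le1,\qquad \vp(0)=0,\qquad\nabla\vp(0)=0 .
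\end{equation}
In particular $\vp\ge0$. One oracle call at the origin determines the function
\[
P(v)=\|v\|^2+\sum_{k=2}^{r}\big|D^k\vp(0)[v]^k\big| .
\]
Note that $t^pP(v)\le P(tv)\le t^2P(v)$ for $t\in[0,1]$.

\begin{lemma}\label{lem:poly}
Under \eqref{eq:normal} there is $C_0=C_0(p)\ge1$ such that for all $y,v\in B(0,1)$ and $2\le k\le r$,
\begin{align}
P(v)&\asymp\vp(v)+\|v\|^2,\label{eq:a}\\
\vp(y+v)&\lesssim\vp(y)+P(v),\label{eq:b}\\
\big|D^k\vp(0)[v,\dots,v,y]\big|&\le C_0\big(\vp(y)+P(v)\big).\label{eq:c}
\end{align}
\end{lemma}
\begin{proof}
Let $\Omega$ be the Taylor polynomial of $\vp$ of degree $p$ at the origin. Then
\begin{equation}\label{eq:taylor}
\|D^j(\vp-\Omega)(x)\|\le\|x\|^{p+1-j},\qquad j=0,1,2.
\end{equation}
We use the equivalence of norms on univariate polynomials of degree at most $p$: if such a polynomial is bounded in absolute value by $b$ on $[0,1/2]$, then its coefficients are $\lesssim b$ in absolute value.

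For $t\in[0,1]$ we have $0\le\vp(tv)\le\vp(v)$, so $|\Omega(tv)|\le\vp(v)+\|v\|^2$. Bounding the coefficients gives $P(v)\lesssim\vp(v)+\|v\|^2$. In $\Omega(tv)+\Omega(-tv)$ the odd terms cancel, and the even ones have order at most $r$. Therefore
\begin{equation}\label{eq:even}
\vp(tv)\le\vp(tv)+\vp(-tv)\lesssim P(v),\qquad|t|\le2 .
\end{equation}
This proves \eqref{eq:a}.

Put $b=\vp(y)+P(v)$ and consider the second difference
\[
\chi(s)=\vp(sy+v)+\vp(sy-v)-2\vp(sy)\ge0,\qquad s\in[0,1].
\]
For $s\le1/2$, convexity and \eqref{eq:even} give $\vp(sy\pm v)\le\frac12\vp(2sy)+\frac12\vp(\pm2v)\lesssim b$. Hence $\chi\lesssim b$ on $[0,1/2]$. Let $\hat\chi$ be the polynomial obtained by replacing $\vp$ with $\Omega$ in the definition of $\chi$. By \eqref{eq:taylor} with $j=2$ and $j=1$,
\[
\max_{[0,1]}|\chi-\hat\chi|\lesssim\|v\|^2,\qquad|\chi'(0)-\hat\chi'(0)|\le2\|v\|^p\le2\|v\|^2 .
\]
So the coefficients of $\hat\chi$ are $\lesssim b$, and consequently $\chi(1)\lesssim b$ and $|\chi'(0)|\lesssim b$. The first bound gives $\vp(y\pm v)\le\chi(1)+2\vp(y)\lesssim b$, which proves \eqref{eq:b}.

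By convexity, $\la\nabla\vp(\pm v),y\ra\le\vp(y\pm v)-\vp(\pm v)\lesssim b$. The sum of these two inner products is $\chi'(0)$. Hence each is also bounded from below, and $|\la\nabla\vp(v),y\ra|\lesssim b$. Apply this to $tv$ with $t\in[0,1]$ and use \eqref{eq:taylor} with $j=1$. It follows that the polynomial
\[
\la\nabla\Omega(tv),y\ra=\sum_{k=2}^p\frac{t^{k-1}}{(k-1)!}D^k\vp(0)[v,\dots,v,y]
\]
is $\lesssim b$ in absolute value on $[0,1]$. Bounding its coefficients gives \eqref{eq:c}.
\end{proof}

The form in \eqref{eq:c} is linear in $y$, so it supplies affine minorants of $\vp$ on the unit ball. Define
\begin{align*}
q(z)&=\max\left\{C_0^{-1}\big|D^k\vp(0)[v,\dots,v,z]\big|-P(v)\ :\ 2\le k\le r,\ \|v\|\le1\right\},\\
\env(z)&=\min_y\left\{\vp(y)+\tfrac12\|z-y\|^2\right\}.
\end{align*}
The function $q$ is convex and known after one oracle call, and $0\le q\le\vp$ on $B(0,1)$. The Moreau envelope $\env\le\vp$ is unknown, but it is convex and has a $1$-Lipschitz gradient. Together they account for a constant fraction of $\vp$, however small the value of $\vp$ and however large its derivatives.

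\begin{lemma}\label{lem:split}
Under \eqref{eq:normal} there is $\theta=\theta(p)\in(0,1]$ such that $q(z)+\env(z)\ge4\theta\vp(z)$ for all $z\in B(0,1)$.
\end{lemma}
\begin{proof}
Let $y$ attain the minimum in $\env(z)$, and put $u=z-y=\nabla\vp(y)$. Since $\la u,y\ra\ge0$, both $y$ and $u$ lie in $B(0,1)$. Let $v=tu$ with $t=1/(4pC_0)$. By the definition of $q$ and by \eqref{eq:c},
\[
\big|D^k\vp(0)[v]^k\big|=t\,\big|D^k\vp(0)[v,\dots,v,z-y]\big|\le tC_0\big(q(z)+\vp(y)+2P(v)\big).
\]
Summing over $k$ gives $P(v)\le\|u\|^2+\frac14(q(z)+\vp(y))+\frac12P(v)$. Hence
\[
P(u)\le t^{-p}P(v)\lesssim q(z)+\env(z).
\]
Now \eqref{eq:b} gives $\vp(z)\lesssim\vp(y)+P(u)\lesssim q(z)+\env(z)$.
\end{proof}

We can now extend Lemma \ref{lem:low} to every order. The prediction need not be accurate at $z$ itself. We only ask that it be accurate at a nearby point $z'$ whose tangent plane recovers a constant fraction of $V(z,w)$ at $z$.

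\begin{lemma}\label{lem:predict}
Let $p\ge1$, $L,\rho>0$ and $\|z-w\|\le4\rho$, and let $\nabla\vp$ be $H$-Lipschitz on $B(z,\rho)$. Put $\theta=1$ if $p\le3$, and take $\theta$ from Lemma \ref{lem:split} otherwise. Given the oracle answer at $w$, there are two deterministic procedures with the following properties.
\begin{itemize}
\item $\mathrm{Predict}(w,z)$ makes no oracle calls. It returns a vector $G$ and a number $\Lambda$ with
\begin{equation}\label{eq:Lambda}
L\rho^{p-1}\le\Lambda\lesssim L\rho^{p-1}+V(z,w)/\rho^2 .
\end{equation}
\item $\mathrm{Correct}(w,z)$ returns a point $z'\in B(z,\rho)$ and the oracle answer at $z'$. The number $\Gamma=\ell_{z'}(z)-\ell_w(z)$ satisfies
\begin{equation}\label{eq:Gamma}
\Gamma\ge\theta V(z,w),\qquad\|\nabla\vp(z')-G\|^2\le\Lambda\Gamma .
\end{equation}
It makes one call if $p\le3$, and $\lesssim\ln(2+H/(L\rho^{p-1}))$ calls otherwise, all in $B(z,\rho)$.
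\end{itemize}
\end{lemma}
\begin{proof}
For $p\le3$ take $G$ from Lemma \ref{lem:low}, $\Lambda=4L(4\rho)^{p-1}$ and $z'=z$. From now on $p\ge4$.

\emph{Scaling.} Put $\sigma=8\rho$ and
\[
U=L\sigma^{p+1}+\sum_{k=2}^r\big|D^k\vp(w)[z-w]^k\big| .
\]
Applying \eqref{eq:a} to $y\mapsto V(w+\sigma y,w)/(L\sigma^{p+1})$ shows that $U\asymp L\sigma^{p+1}+V(z,w)$. Replace $\vp$ by $y\mapsto V(w+\sigma y,w)/U$ and $z$ by $(z-w)/\sigma$. Then \eqref{eq:normal} holds, $\|z\|\le1/2$, and $\delta:=\vp(z)\le C_1$ for a constant $C_1=C_1(p)\ge1$. Let $M=256C_1$. It suffices to obtain \eqref{eq:Gamma} for the scaled function with $\Lambda=8M$ and $z'\in B(z,1/8)$. In the original variables the prediction is then $\nabla\vp(w)+UG/\sigma$, and $\Lambda=8MU/\sigma^2$ satisfies \eqref{eq:Lambda}.

\emph{Prediction.} Let $2G$ be a subgradient of $q$ at $z$, and define
\[
\Psi(y)=\vp(y)-\la G,y-z\ra+\tfrac M2\|y-z\|^2 .
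\]
For $y\in B(0,1)$ we have $2\la G,y-z\ra\le q(y)-q(z)\le\vp(y)-q(z)$. Lemma \ref{lem:split} therefore gives
\begin{equation}\label{eq:Psi}
\Psi(y)\ge\tfrac12\big(q(z)+\env(z)\big)+\tfrac M4\|y-z\|^2\ge2\theta\delta+\tfrac M4\|y-z\|^2 .
\end{equation}
Since $\Psi(z)=\delta\le M/256$, the minimizer $y_*$ of $\Psi$ over $B(0,1)$ lies in $B(z,1/8)$. It is an interior point of the unit ball, so $\nabla\Psi(y_*)=0$.

\emph{Correction.} Suppose that $z'\in B(z,1/8)$ and $\|\nabla\Psi(z')\|^2\le\theta\delta$. With $u=z-z'$ we have $\nabla\vp(z')=G+Mu+\nabla\Psi(z')$. By Young's inequality and \eqref{eq:Psi},
\begin{align*}
\Gamma=\vp(z')+\la\nabla\vp(z'),u\ra&=\Psi(z')+\tfrac M2\|u\|^2+\la\nabla\Psi(z'),u\ra\\
&\ge\Psi(z')-\tfrac{\theta\delta}{2M}\ge\theta\delta+\tfrac M4\|u\|^2 .
\end{align*}
Also $\|\nabla\vp(z')-G\|^2\le2M^2\|u\|^2+2\theta\delta\le8M\Gamma$. This is \eqref{eq:Gamma}.

\emph{Finding $z'$.} We use iterative refinement, as in \cite{adil}. Let $P_y$ be defined like $P$, with the derivatives taken at $y$. Applying \eqref{eq:a} to $V(y+\cdot,y)$ gives constants $0<c<C$, depending only on $p$, with
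\[
cP_y(v)\le\Psi(y+v)-\Psi(y)-\la\nabla\Psi(y),v\ra\le CP_y(v),\qquad\|v\|\le1 .
\]
Start at $y=z$. At each iteration call the oracle at $y$ and move to $y+v$, where $v$ minimizes $\la\nabla\Psi(y),v\ra+CP_y(v)$ subject to $y+v\in B(z,1/8)$. For $\tau=c/C$, the feasible choice $v=\tau(y_*-y)$ has value at most
\[
\tau\big(\la\nabla\Psi(y),y_*-y\ra+cP_y(y_*-y)\big)\le\tau\big(\Psi(y_*)-\Psi(y)\big).
\]
So $\Psi(y)-\Psi(y_*)\le(1-\tau)^j\delta$ after $j$ iterations. On $B(z,1/8)$ the scaled gradient $\nabla\vp$ is Lipschitz with constant $\hat H\le H/(L\rho^{p-1})$. By strong convexity,
\[
\|\nabla\Psi(y)\|^2\le(\hat H+M)^2\|y-y_*\|^2\le2(\hat H+M)^2(1-\tau)^j\delta .
\]
This is at most $\theta\delta$ for some $j\lesssim\ln(2+\hat H)$, which is known in advance.
\end{proof}

\section{Randomized Hyperfast Sliding}

We return to problem \eqref{eq:problem}. The method produces one sequence $z_0,\dots,z_{T-1}$ and returns its average. Most steps use only predicted gradients. Occasionally one summand is drawn at random and its prediction is corrected.

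Several ingredients have precedents. Proximal corrections of sampled summands appear in \cite{defazio}. Extrapolated gradients, together with a Bregman term in the potential, appear in \cite{lanzhou,zhang}. Acceleration through contracted functions is used in \cite{doikov,tsedenov}. Counting movements between balls is related to \cite{carmon20}.

\paragraph{Parameters.}
Increasing $L_i$ if necessary, we assume that $Q_i:=L_iR^{p_i+1}/\e\ge1$. Let $K_i$ be the least power of two with
\[
K_i\ge Q_i^{2/(3p_i+1)} .
\]
Let $\mathcal K$ be the set of distinct values of $K_i$, and let $J=|\mathcal K|$. For $K\in\mathcal K$ put $\varrho_K=R/\sqrt K$, and write $\rho_i=\varrho_{K_i}$.

Let $H>0$ be a common Lipschitz constant of the gradients $\nabla f_i$ on $B(x_0,2R)$. It can be computed from one call per summand at $x_0$. Indeed, for $p_i\ge2$ we have $\nabla^2f_i(x_0+u)\preceq\nabla^2f_i(x_0+u)+\nabla^2f_i(x_0-u)$, and the Taylor expansion of the right-hand side contains only derivatives of even order. Put
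\[
S=\ln\Big(2+\frac{HR^2}{\e}+\sum_iQ_i\Big),\qquad
\eta=\frac{2R^2}{\e T},\qquad
\omega_i=\frac4{\theta_i},\qquad
\bar\nu=4HJ\sum_iK_i,
\]
where $\theta_i$ is the constant of Lemma \ref{lem:predict} for $p=p_i$. The number of steps $T$ is a large power of two, chosen below. Note that $J\le m$ and $J=O(S)$.

\paragraph{Blocks.}
Each summand divides time into its own blocks. Fix $i$, write $p=p_i$ and $K=K_i$, and put $T_k=T(k/K)^{p+1}$. For $k=1,\dots,K$, block $k$ consists of the steps $T_{k-1}\le t<T_k$. Let $\bar x_t=\frac1t\sum_{s<t}z_s$ and $\bar x_0=x_0$. During block $k$ the summand $f_i$ is represented by
\begin{equation}\label{eq:phi}
\vp_i(z)=\frac{f_i\big((1-\alpha_k)\bar x_{T_{k-1}}+\alpha_kz\big)-(1-\alpha_k)f_i(\bar x_{T_{k-1}})}{\alpha_k},
\qquad\alpha_k=1-\frac{T_{k-1}}{T_k}.
\end{equation}
We have $1/k\le\alpha_k\le\min\{1,(p+1)/k\}$. The function $\vp_i$ is convex, and its $p$-th derivative is $\alpha_k^pL_i$-Lipschitz. We use this constant in Lemma \ref{lem:predict}. One oracle call for $\vp_i$ costs one call for $f_i$. We write $V_i$ for the Bregman distance of $\vp_i$, and add an index $t$ when the step matters.

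Convexity gives $\vp_i\le f_i$. By Jensen's inequality, the sum of $\vp_i(z_t)$ over block $k$ is at least $T_kf_i(\bar x_{T_k})-T_{k-1}f_i(\bar x_{T_{k-1}})$. Hence
\begin{equation}\label{eq:blocks}
\sum_{t<T}\big(\vp_{i,t}(z_t)-\vp_{i,t}(x_*)\big)\ge T\big(f_i(\bar x_T)-f_i(x_*)\big).
\end{equation}
The point $\bar x_T$ is the same for all summands, although their blocks differ.

\paragraph{Centers.}
Lemma \ref{lem:predict} applies only while $z_t$ stays near the last queried point. To limit the movement of $z_t$ on all scales at once, we tie it to one center $c_K$ for each $K\in\mathcal K$. The state is $\mathbf u=(z,(c_K)_{K\in\mathcal K})$, with norm and feasible set
\[
\|\mathbf u\|^2=\|z\|^2+\frac1J\sum_K\|c_K\|^2,\qquad
X=\big\{\mathbf u:\ z\in B(x_0,R),\ \|z-c_K\|\le\varrho_K\text{ for all }K\big\}.
\]
Let $\mathbf u_*$ be the state with all components equal to $x_*$.

\begin{lemma}\label{lem:proj}
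Let $\mathbf u^+=(z^+,(c_K^+))$ be the projection of $\mathbf u=(z,(c_K))$ onto $X$. Then
\[
\tfrac12\|\mathbf u^+-\mathbf u_*\|^2+\frac1J\sum_K\varrho_K\|c_K^+-c_K\|\le\tfrac12\|\mathbf u-\mathbf u_*\|^2 .
\]
\end{lemma}
\begin{proof}
Choose unit vectors $e_K$ with $\la c_K-c_K^+,e_K\ra=\|c_K-c_K^+\|$. The point $\mathbf u'=(x_*,(x_*+\varrho_Ke_K))$ belongs to $X$, so $\la\mathbf u-\mathbf u^+,\mathbf u^+-\mathbf u'\ra\ge0$. Therefore
\[
\tfrac12\|\mathbf u-\mathbf u_*\|^2-\tfrac12\|\mathbf u^+-\mathbf u_*\|^2
\ge\la\mathbf u-\mathbf u^+,\mathbf u^+-\mathbf u_*\ra
\ge\la\mathbf u-\mathbf u^+,\mathbf u'-\mathbf u_*\ra .
\]
The last expression is the sum in the statement.
\end{proof}

In Algorithm \ref{alg}, summand $i$ stores a point $w_i$, the oracle answer at $w_i$, and a number $\nu_i>0$ that affects how soon it is drawn again.

\begin{algorithm}[H]
\caption{Randomized Hyperfast Sliding}\label{alg}
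\begin{algorithmic}[1]
\STATE Set $z_0=x_0$ and $c_{K,0}=x_0$ for $K\in\mathcal K$.
\FOR{$t=0$ \TO $T-1$}
\FOR{$i=1$ \TO $m$}
\IF{a block of summand $i$ begins at $t$, or $\|z_t-w_i\|>4\rho_i$}
\STATE \emph{Restart:} set $w_i=z_t$ and $\nu_i=\bar\nu$, and call the oracle of the current $\vp_i$ at $w_i$.
\ENDIF
\STATE Compute $(G_i,\Lambda_i)=\mathrm{Predict}(w_i,z_t)$ for $\vp_i$ with radius $\rho_i$.
\STATE Set $\kappa_i=\omega_i\Lambda_i+(\omega_i-1)\nu_i$.
\ENDFOR
\STATE Set $d=\sum_i\big(\omega_iG_i-(\omega_i-1)\nabla\vp_i(w_i)\big)$ and $\xi=\eta d$.
\STATE Draw at most one index, choosing $i$ with probability $\eta\kappa_i$.
\IF{index $i$ is drawn}
\STATE \emph{Correction:} set $w_i:=\mathrm{Correct}(w_i,z_t)$ and $\nu_i:=\kappa_i/\omega_i$.
\STATE With the new $w_i$, set $\xi:=\xi+\frac{\omega_i}{\kappa_i}\big(\nabla\vp_i(w_i)-G_i\big)$.
\ENDIF
\STATE Let $(z_{t+1},(c_{K,t+1}))$ be the projection of $(z_t-\xi,(c_{K,t}))$ onto $X$.
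\ENDFOR
\RETURN $\bar x_T$
\end{algorithmic}
\end{algorithm}

In the analysis of a step, $w_i$ and $\nu_i$ denote the values after the restarts and before the draw. Let $z_i'$ be the point that $\mathrm{Correct}(w_i,z_t)$ would return, let $\Gamma_i$ be the corresponding number in \eqref{eq:Gamma}, and put $b_i=\nabla\vp_i(z_i')-G_i$. All of these are determined before the draw.

\paragraph{Choice of $T$.}
We always have $z_t\in B(x_0,R)$ and $w_i\in B(x_0,2R)$, and all oracle calls are made in $B(x_0,2R)$. Hence $\Gamma_i\le V_i(z_t,w_i)\le8H\rho_i^2$. A correction replaces $\nu_i$ by a convex combination of $\nu_i$ and $\omega_i\Lambda_i$. Together with \eqref{eq:Lambda}, this gives
\begin{equation}\label{eq:range}
L_iR^{p_i-1}K_i^{-2p_i}\le\Lambda_i\lesssim L_iR^{p_i-1}+H,\qquad
\nu_i\lesssim\bar\nu+L_iR^{p_i-1}+H .
\end{equation}
Also $\|\nabla\vp_i\|\le\|\nabla f_i(x_0)\|+2HR$ on $B(x_0,2R)$, and $\|b_i\|^2\le\Lambda_i\Gamma_i$. Thus $\kappa_i$, $b_i$, $G_i$ and $d$ have known bounds that do not depend on $T$. We take $T$ so large that all block boundaries are integers and, at every step,
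\begin{equation}\label{eq:T}
\eta\sum_i\kappa_i\le1,\qquad
\eta\Big(\tfrac12\|d\|^2+\sum_i\omega_i\la d,b_i\ra\Big)\le\frac\e4 .
\end{equation}
Our bound on the number of oracle calls will not depend on $T$.

\medskip
The movement of the centers is measured by
\[
W=\sum_{t<T}W_t,\qquad W_t=\frac1J\sum_K\varrho_K\|c_{K,t+1}-c_{K,t}\| .
\]
It controls the number of restarts.

\begin{lemma}\label{lem:restart}
Summand $i$ is restarted at most $K_i(1+JW/R^2)$ times.
\end{lemma}
\begin{proof}
There are $K_i$ restarts at the beginnings of blocks. Consider any other restart, at step $t$, and let $s<t$ be the last step at which $w_i$ was assigned. That value of $w_i$ is within $\rho_i$ of $z_s$ and farther than $4\rho_i$ from $z_t$. So $\|z_t-z_s\|>3\rho_i$, and hence $\|c_{K_i,t}-c_{K_i,s}\|>\rho_i$. The intervals $[s,t)$ of different restarts are disjoint, and the path of $c_{K_i}$ has length at most $JW/\rho_i$. So there are at most $JW/\rho_i^2=K_iJW/R^2$ such restarts.
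\end{proof}

The next lemma bounds the error, as well as the two quantities that determine the cost. Each summand pays for its own sampling variance, which is why no factor of $m$ appears.

\begin{lemma}\label{lem:energy}
Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:energy}
\frac{2R^2}{\e}\,\E\big[f(\bar x_T)-f(x_*)\big]+\E\sum_{t<T}\sum_i\eta V_{i,t}(z_t,w_{i,t})+\frac12\E W\le2R^2 .
\end{equation}
\end{lemma}
\begin{proof}
Consider the nonnegative potential
\[
\Phi=\tfrac12\|\mathbf u-\mathbf u_*\|^2+\sum_i\frac{V_i(x_*,w_i)}{\nu_i}.
\]
Before the first restarts the sum is empty and $\Phi\le R^2$. A restart replaces a nonnegative term by $V_i(x_*,z_t)/\bar\nu\le2HR^2/\bar\nu$. The function $\vp_i$ changes only at a restart. By Lemma \ref{lem:restart} and the choice of $\bar\nu$, all restarts together increase $\Phi$ by at most
\begin{equation}\label{eq:restartcost}
\frac{2H}{\bar\nu}\sum_iK_i\,(R^2+JW)\le\frac{R^2+W}2 .
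\end{equation}

Now fix a step $t$, write $z=z_t$, and let $\E_t$ denote expectation over its draw. Put $\Delta_i=V_i(x_*,w_i)$ and $\Delta_i'=V_i(x_*,z_i')$. We have
\[
\E_t\xi=\eta\sum_ig_i,\qquad g_i=\omega_i\nabla\vp_i(z_i')-(\omega_i-1)\nabla\vp_i(w_i).
\]
The vector $g_i$ is the slope of the affine function $\omega_i\ell_{z_i'}-(\omega_i-1)\ell_{w_i}$, formed from tangent planes of $\vp_i$. Evaluating this function at $z$ and at $x_*$ gives
\begin{equation}\label{eq:work}
\la g_i,z-x_*\ra=\vp_i(z)-V_i(z,w_i)+\omega_i\Gamma_i-\vp_i(x_*)+\omega_i\Delta_i'-(\omega_i-1)\Delta_i .
\end{equation}
By \eqref{eq:T}, \eqref{eq:Gamma} and $\kappa_i\ge\omega_i\Lambda_i$,
\begin{equation}\label{eq:variance}
\tfrac12\E_t\|\xi\|^2\le\frac{\eta\e}4+\eta\sum_i\frac{\omega_i^2\|b_i\|^2}{2\kappa_i}\le\frac{\eta\e}4+\eta\sum_i\frac{\omega_i}2\Gamma_i .
\end{equation}
Since $\kappa_i\ge(\omega_i-1)\nu_i$, the expected change of the $i$-th term of the sum in $\Phi$ is
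\begin{equation}\label{eq:storage}
\eta\kappa_i\Big(\frac{\omega_i\Delta_i'}{\kappa_i}-\frac{\Delta_i}{\nu_i}\Big)\le\eta\big(\omega_i\Delta_i'-(\omega_i-1)\Delta_i\big).
\end{equation}
By Lemma \ref{lem:proj}, the first term of $\Phi$ changes by at most $-\la\xi,z-x_*\ra+\frac12\|\xi\|^2-W_t$.

Let $\Phi$ and $\Phi^+$ be the values before the draw and after the projection. Combine the last bound with \eqref{eq:work}, \eqref{eq:variance} and \eqref{eq:storage}. The terms with $\Delta_i$ and $\Delta_i'$ cancel, and $\frac{\omega_i}2\Gamma_i\ge2V_i(z,w_i)$ by \eqref{eq:Gamma}. We obtain
\[
\E_t[\Phi^++W_t]\le\Phi-\eta\sum_i\big(\vp_i(z)-\vp_i(x_*)+V_i(z,w_i)\big)+\frac{\eta\e}4 .
\]
Take expectations, sum over $t$, and use \eqref{eq:blocks}, \eqref{eq:restartcost} and $\eta T=2R^2/\e$. The constant terms add up to $R^2+R^2/2+R^2/2$, which gives \eqref{eq:energy}.
\end{proof}

All three terms on the left of \eqref{eq:energy} are nonnegative, so each is at most $2R^2$. It remains to count the corrections.

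\begin{lemma}\label{lem:count}
The expected number of restarts and corrections of summand $i$ is $\lesssim JSK_i$.
\end{lemma}
\begin{proof}
We drop the index $i$. Since $\E W\le4R^2$, Lemma \ref{lem:restart} bounds the expected number of restarts by $5JK$.

Call a correction \emph{regular} if $\nu<2\omega\Lambda$ at its step. In that case $\kappa\le2\omega^2\Lambda$, so the expected number of regular corrections is $\lesssim\E\sum_t\eta\Lambda_t$. We estimate this sum by \eqref{eq:Lambda}. Since $T_k-T_{k-1}=\alpha_kT_k$ and $\alpha_k\le(p+1)/k$, the first term of \eqref{eq:Lambda} contributes
\[
\sum_{k=1}^K\eta T_k\alpha_k^{p+1}L\rho^{p-1}\lesssim\eta T K^{-p}L\rho^{p-1}=2QK^{1-\frac{3p+1}2}\le2K .
\]
By \eqref{eq:energy}, the second term contributes at most $2R^2/\rho^2=2K$ in expectation. So the expected number of regular corrections is $\lesssim K$.

Any other correction has $\nu\ge2\omega\Lambda$. It replaces $\nu$ by
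\[
\Lambda+\Big(1-\frac1\omega\Big)\nu\le\Big(1-\frac1{2\omega}\Big)\nu .
\]
Since $LR^{p-1}\ge\e/R^2$, the logarithm of the ratio between the upper bound on $\nu$ and the lower bound on $\Lambda$ in \eqref{eq:range} is $\lesssim S$. Hence, in the sequence of restarts and corrections of this summand, every run of consecutive non-regular corrections has length $\lesssim S$. Each maximal run follows a restart or a regular correction, and the claim follows.
\end{proof}

A restart costs one oracle call. By Lemma \ref{lem:predict}, a correction costs one call if $p_i\le3$. Otherwise it costs $\lesssim S$ calls, because $\alpha_k^{p_i}L_i\rho_i^{p_i-1}\ge K_i^{-2p_i}\e/R^2$. Lemmas \ref{lem:energy} and \ref{lem:count} therefore prove our main result.

\begin{theorem}\label{th:main}
For $i=1,\dots,m$, let $f_i$ be convex with $L_i$-Lipschitz $p_i$-th derivative, and let $f=\sum_if_i$ have a minimizer $x_*\in B(x_0,R)$. Algorithm \ref{alg} returns a point with $\E f(\bar x_T)-f(x_*)\le\e$. It uses derivatives of $f_i$ of order at most $\max\{1,2\lfloor p_i/2\rfloor\}$. For every $i$, the number $N_i$ of calls to the oracle of $f_i$ satisfies
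\[
\E N_i\le C(p_i)\,J\left(1+\left(\frac{L_iR^{p_i+1}}{\e}\right)^{\frac2{3p_i+1}}\right)\cdot
\begin{cases}S,&p_i\le3,\\ S^2,&p_i\ge4.\end{cases}
\]
Here $C(p_i)$ depends only on $p_i$, $S$ is the logarithm defined above, and $J=O(\min\{m,S\})$. In particular, a summand with $L_i$-Lipschitz third derivative needs $\tilde O(1+(L_iR^4/\e)^{1/5})$ gradients and Hessians, for any $m$.
\end{theorem}

The logarithm $S$ is computable from the problem parameters and the oracle answers at $x_0$. For $m=1$ and $p=3$ the theorem has one logarithmic factor. This is one fewer than in the gradient count of \cite{hyperfast}, but in that case the bound of \cite{dorn} is sharper than ours.

\section{Lower Bounds}

We now show that Theorem \ref{th:main} is tight up to logarithms, and that it needs randomization. The oracles in this section may return the value and all existing derivatives. We consider methods that guarantee expected error at most $\e$ on every instance of \eqref{eq:problem} with given $(p_i,L_i)$ and $R$, in every dimension. We assume that their queries and output lie in $B(x_0,\bar R)$, where $\bar R$ is arbitrary but independent of the instance and the dimension. Algorithm \ref{alg} has $\bar R=2R$.

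The proof combines known constructions. We take a chain with flat links, as in \cite{woodworth,dorn}, and distribute the links among the summands, as in \cite{woodworth,zhang}.

\begin{theorem}\label{th:lower}
Let $I$ be a set of $s$ indices with $p_i=p$ and $L_iR^{p+1}/\e\ge Q$, where $Q$ is at least a constant $Q_0(p)$. Put $\gamma=2/(3p+1)$. For every method as above there is an instance with
\[
\E\sum_{i\in I}N_i\gtrsim sQ^{\gamma}.
\]
For every deterministic method there is an instance with $\sum_{i\in I}N_i\gtrsim s(sQ)^\gamma$.
\end{theorem}
\begin{proof}
Scale so that $x_0=0$ and $R=\e=1$. Set $f_i=0$ for $i\notin I$, and ignore the calls to these summands. For orthonormal vectors $v_1,\dots,v_K$ put $a=K^{-3/2}/4$, $u_0(x)=K^{-1/2}$ and $u_k(x)=\la v_k,x\ra$. Define the links
\[
h_k(x)=\frac{Q}{2^{p+1}(p+1)!}\big(u_{k-1}(x)-u_k(x)-a\big)_+^{p+1},\qquad k=1,\dots,K .
\]
The linear part of $x\mapsto(u_{k-1}(x)-u_k(x))_k$ has norm at most $2$. So every sum of distinct links is convex with $Q$-Lipschitz $p$-th derivative. All links vanish at the unit vector $K^{-1/2}\sum_kv_k$.

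If $|u_{k-1}(x)|<a/2$ and $|u_k(x)|<a/2$, then $h_k$ vanishes near $x$. If $|u_K(x)|<a/2$, then the mean of $u_{k-1}(x)-u_k(x)-a$ over $k$ is at least $2a$, and Jensen's inequality gives
\begin{equation}\label{eq:gap}
\sum_kh_k(x)\ge c_pQK^{-1/\gamma}
\end{equation}
for a constant $c_p>0$.

\emph{Randomized methods.} Let $K=\lfloor(c_pQ/4)^\gamma\rfloor\ge1$. Give link $k$ to summand $\pi_k$, where the $\pi_k$ are independent and uniform in $I$. Let the $v_k$ have disjoint supports of size $n'$, with independent uniform entries $\pm1/\sqrt{n'}$. Suppose that the method makes at most $sK/128$ calls in expectation on every instance. With probability at least $7/8$ it then stops within $sK/16$ calls.

Run the method for at most $sK/16$ calls against a simulated oracle. This oracle keeps a counter $k$, initially $1$. A call to summand $\pi_k$ reveals link $k$ and increases the counter. Each call is answered using only the revealed links of the queried summand.

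Consider a query, or the output, produced while the counter equals $k$. Conditionally on the history, $v_k,\dots,v_K$ still have their original distribution. By Chebyshev's inequality, each event $|u_j|\ge a/2$ with $j\ge k$ has probability at most $4\bar R^2/(a^2n')$ at this point. For large $n'$, with probability at least $7/8$ none of these events ever occurs. In that case links $k+1,\dots,K$ vanish near each such query, so the simulated and the true runs coincide.

Until $\pi_k$ is hit, the simulated answers do not depend on it. So the probability that link $k$ is revealed in fewer than $s/8$ calls, counted from the moment the counter reaches $k$, is at most $1/8$. To reveal all links within $sK/16$ calls, this must happen for at least $K/2$ values of $k$. By Markov's inequality, that has probability at most $1/4$.

Thus, with probability at least $1/2$, the true run ends with $|u_K|<a/2$. By \eqref{eq:gap} its error is then at least $4$. So the expected error is at least $2$ on some instance, a contradiction.

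\emph{Deterministic methods.} The case $s=1$ is covered above, so let $s\ge2$ and $K=\lfloor(c_psQ/4)^\gamma\rfloor$. Suppose that the method makes at most $K\lfloor s/2\rfloor$ calls. Divide them into $K$ rounds of $\lfloor s/2\rfloor$ calls, padding if necessary.

In round $k$ answer using links $1,\dots,k-1$. After the round, choose $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to all queries so far. Choose $v_K$ orthogonal to the output as well. Give link $k$ to every summand of $I$ that was not queried in round $k$. All answers agree with the final instance. Every link belongs to at least $s/2$ summands, so by \eqref{eq:gap} the error is at least $2$.
\end{proof}

With $s=1$, the theorem shows that none of the $m$ bounds in Theorem \ref{th:main} can be improved by more than logarithmic factors once $Q_i\ge Q_0(p_i)$. With $s=m$, it shows that deterministic methods lose a factor $m^{2/(3p+1)}$.

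The order of the oracle cannot be lowered either. Take one function with $LR^{p+1}/\e=HR^2/\e=Q$. By \cite[Theorem 1.3]{dorn}, an oracle of order $1\le j<2\lfloor p/2\rfloor$ requires $\gtrsim Q^{2/(3p-2)}$ calls on this class.

\section{Application to Empirical Risk Minimization}

Let $f=\frac1m\sum_{i=1}^mg_i$, where the loss $g_i$ is convex with $M_i$-Lipschitz $p$-th derivative, and let $\gamma=2/(3p+1)$. Summing the bounds of Theorem \ref{th:main} with $L_i=M_i/m$ gives
\begin{equation}\label{eq:erm}
\E\sum_iN_i=\tilde O\left(m+m^{1-\gamma}\left(\frac{\bar M_\gamma R^{p+1}}{\e}\right)^{\gamma}\right),
\qquad\bar M_\gamma=\Big(\frac1m\sum_iM_i^\gamma\Big)^{1/\gamma}.
\end{equation}
For equal constants $M_i=M$, Theorem \ref{th:lower} shows that this is tight up to logarithms whenever $MR^{p+1}/\e\ge Q_0m$. The first cases are as follows.
\[
\begin{array}{c|cccc}
\text{order of smoothness}&2&3&4&5\\\hline
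\text{order of the oracle}&2&2&4&4\\
\text{second term of \eqref{eq:erm}}&m^{5/7}\e^{-2/7}&m^{4/5}\e^{-1/5}&m^{11/13}\e^{-2/13}&m^{7/8}\e^{-1/8}
\end{array}
\]
The power mean $\bar M_\gamma$ is at most the arithmetic mean, and it is much smaller when the constants are heavy-tailed. For the logistic loss with feature vectors $a_i$ and $p=3$, we have $M_i=O(\|a_i\|^4)$. Bound \eqref{eq:erm} then depends on the mean of $\|a_i\|^{4/5}$ rather than on the fourth moment.

For an explicit comparison, take $p=3$ and $L_i=L/i^5$ in \eqref{eq:problem}, with $Q=LR^4/\e\ge Q_0m^5$. The methods of \cite{hyperfast,dorn}, applied to the whole sum, have a bound of order $mQ^{1/5}$ calls. By Theorem \ref{th:lower} with $s=m$, every deterministic method needs $\Omega(m^{1/5}Q^{1/5})$ calls. Algorithm \ref{alg} makes $\tilde O(Q^{1/5})$ calls in total, which is the cost of the first summand alone.

\section{Conclusion}

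We have shown that, up to logarithms, the randomized oracle cost of a convex summand is determined by its own smoothness, regardless of how many other summands are present. This holds at every order, and at odd orders $p\ge3$ the highest derivative is not needed. In particular, the hyperfast rate of \cite{hyperfast} holds summand by summand. Deterministic methods cannot achieve this.

Two questions remain open. The first is whether the logarithmic factors can be made additive, as they are for a single function \cite{dorn}. The second concerns arithmetic cost. For $p_i\le3$ a step of Algorithm \ref{alg} needs only matrix--vector products and a convex projection, but the number of steps is large. For $p_i\ge4$ we do not know an efficient way to compute a subgradient of $q$, or of a function that could replace it in Lemma \ref{lem:split}.

\end{document}
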